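\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MS}{\mathcal{M}_S}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cov}{cov}

\title{Large deviations at volume order for stochastic neural networks with reciprocal and long-range correlations of the Gaussian weights}
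\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a ring of $N$ noisy rate neurons, coupled by Gaussian weights and evolving over finitely many time steps. Our object is the law of the process-level empirical measure, averaged over the weights. Faugeras and MacLaurin proved a large deviation principle for this law when the weights form a stationary field with summable covariance. We extend their theorem, at the same speed $N$, in two ways. First, the weight matrix may be correlated with its transpose. If the spectral densities are continuous, any degree of reciprocity is allowed, including symmetric matrices. Second, the spectral density may have a pole at the origin, comparable to a regular radial function, provided that reciprocity stays partial near the pole. This covers covariances that decay like an arbitrarily small power of the distance. With a pole the path space has to be completed by infinite potentials, since no principle with a good rate function holds at speed $N$ on the original space. In both cases (theorem \ref{thm:LDP}) the rate function is good, and we express it through spectral measures.

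\medskip
\noindent\textbf{R\'esum\'e.} Nous \'etendons le principe de grandes d\'eviations moyenn\'e de Faugeras et MacLaurin, \`a la vitesse $N$, \`a des poids gaussiens corr\'el\'es avec leurs transpos\'es et de densit\'es spectrales continues. Nous autorisons aussi un p\^ole r\'egulier \`a l'origine, si la r\'eciprocit\'e y reste partielle et si l'on compl\`ete l'espace des trajectoires.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}
Le r\'eseau \eqref{eq:U} est coupl\'e par des poids gaussiens dont la covariance \eqref{eq:cov} comporte un terme direct et un terme r\'eciproque. Dans \cite{FM14}, le premier est sommable et le second est nul. Nous rempla\c{c}ons ces conditions par l'une des hypoth\`eses (S) ou (L) du paragraphe \ref{sec:frame}. Sous (L), les corr\'elations sont \`a longue port\'ee ; les potentiels peuvent alors devenir infinis dans la limite, tandis que leurs diff\'erences entre neurones voisins restent finies. Le th\'eor\`eme \ref{thm:LDP} donne le principe de grandes d\'eviations, avec la bonne fonction de taux de la d\'efinition \ref{def:H}. La r\'eciprocit\'e laisse inchang\'e le d\'eterminant \eqref{eq:D} et modifie l'\'energie \eqref{eq:E}.

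\section{Introduction}
\subsection{Neural networks}

We wish to describe the large deviations of a random neural network when its synaptic weights are more strongly dependent than the existing theory permits.

The mean-field theory of networks with independent Gaussian weights goes back to Sompolinsky, Crisanti and Sommers \cite{SCS}. Ben Arous and Guionnet \cite{BG95} introduced the method of averaging the density of the trajectories over the weights and deducing a large deviation principle (LDP). They also studied couplings that are independent up to symmetry \cite{BG97}. Moynot and Samuelides \cite{MS} carried the method over to neurons in discrete time.

Correlations entered with the work of Faugeras and MacLaurin \cite{FM14,FM15}. Their weights form a stationary Gaussian field with absolutely summable covariance, and their LDP holds at the process level. With Tanr\'e they treated continuous time under a stronger decay condition \cite{FMT}. More recent work has addressed the universality of the limit law for independent non-Gaussian weights \cite{DLZ,FT,Tou}.

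Two kinds of dependence remain outside these results on correlated weights. The first is reciprocity. Connections in both directions between two cortical neurons are more frequent than chance would predict \cite{Song}. In a stationary field with decaying covariance, however, $J_{jk}$ and $J_{kj}$ are almost uncorrelated for most pairs. The second is long-range dependence, which is delicate already for Gaussian sequences. The LDP of Donsker and Varadhan \cite{DV} assumes a continuous spectral density, and the LDP can fail without this assumption \cite{BrD}. For massless Gaussian fields, whose spectral density has a pole, slowly varying shifts cost nothing at volume order \cite{BoD,CD}.

The question we answer is whether the network still satisfies an LDP at speed $N$ in the presence of these two features, and with which rate function. Under either of the hypotheses (S) and (L) below it does, on a completed path space in the second case. The theorem of \cite{FM14} is the special case of (S) with summable covariance and no reciprocity.

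We borrow three ideas. The averaged density is used as in \cite{BG95,FM14}. The whitening in proposition \ref{prop:density} is a discrete analogue of the innovation representation in \cite{FMT}. Passing to spatial increments is a standard device for random interfaces \cite{FS}.

\subsection{Mathematical framework}\label{sec:frame}

Let $N=2n+1$, identify $V_n=\{-n,\dots,n\}$ with $\Z/N\Z$, fix $T\ge1$, and put $\T=\R^{T+1}$. The potentials obey
\begin{equation}\label{eq:U}
U^j_t=\gamma U^j_{t-1}+\sum_{k\in V_n}J_{jk}f(U^k_{t-1})+\theta^j+B^j_{t-1},\qquad j\in V_n,\quad 1\le t\le T.
\end{equation}
Here $\gamma\in[0,1)$, and $f:\R\to(0,1)$ is an increasing bijection, which we extend continuously to $[-\infty,\infty]$. The $U_0^j$ have an arbitrary common law $\mu_I$, the $\theta^j$ have law $\mathcal N(\bar\theta,\theta^2)$, and the $B^j_t$ have law $\mathcal N(0,\sigma^2)$ with $\sigma>0$. These variables are independent of each other and of $J$.

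\paragraph{The weights.} The matrix $J$ is Gaussian, with $\E J_{jk}=\bar J/N$ and
\begin{equation}\label{eq:cov}
\cov(J_{jk},J_{lm})=\frac1N\Big(\Lambda_n(j-l,k-m)+\Lambda'_n(j-m,k-l)\Big).
\end{equation}
The second term is the reciprocal one. With $\omega_p=2\pi p/N$ for $p\in V_n$, write
\[
\Lambda_n(k,l)=\frac1{N^2}\sum_{p,q\in V_n}\lambda_n(p,q)e^{\ii(k\omega_p-l\omega_q)},\qquad
\Lambda'_n(k,l)=\frac1{N^2}\sum_{p,q\in V_n}\rho_n(p,q)e^{\ii(k\omega_p-l\omega_q)}.
\]
We always assume the following conditions, which make \eqref{eq:cov} a covariance:
\begin{equation}\label{eq:psd}
\begin{gathered}
\lambda_n(p,q)=\lambda_n(-p,-q)\ge0,\qquad \rho_n(p,q)=\rho_n(q,p)=\overline{\rho_n(-p,-q)},\\
|\rho_n(p,q)|^2\le\lambda_n(p,q)\lambda_n(q,p).
\end{gathered}
\end{equation}
Let $\TT$ be $[-\pi,\pi]$ with its endpoints identified. We work under one of two hypotheses.

\begin{itemize}
\item[(S)] There are continuous functions $\lambda,\rho$ on $\TT^2$ such that $\lambda_n(p,q)-\lambda(\omega_p,\omega_q)$ and $\rho_n(p,q)-\rho(\omega_p,\omega_q)$ tend to $0$ uniformly in $p,q$.
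\item[(L)] There are continuous functions $\lambda,\rho$ on $\TT^2\setminus\{0\}$ for which this convergence is uniform on $|\omega_p|+|\omega_q|\ge\delta$, for every $\delta>0$. For some $C<\infty$ and $\kappa\in[0,1)$,
\begin{equation}\label{eq:L}
\frac1C\le\frac{1+\lambda_n(p,q)}{g(|\omega_p|+|\omega_q|+1/N)}\le C,\qquad
|\rho_n(p,q)|\le\kappa\sqrt{\lambda_n(p,q)\lambda_n(q,p)}+C.
\end{equation}
Here $g:(0,\infty)\to(0,\infty)$ is non-increasing, $r^2g(r)$ is non-decreasing, and $g(r)\to\infty$ and $r^2g(r)\to0$ as $r\to0$.
\end{itemize}
Under (S) we put $g\equiv1$. In both cases $g$ is continuous. We write $g(\omega)$ for $g(|\omega|)$, and $g_p=g(|\omega_p|+1/N)$.

Here are some examples. The model of \cite{FM14} satisfies (S) with $\rho_n=0$, since there $\lambda_n$ is a partial sum of an absolutely convergent Fourier series. If $\lambda_n(p,q)=\lambda_n(q,p)$, one may take $\rho_n=\tau\lambda_n$ with $|\tau|\le1$. The centred weight matrix is then symmetric for $\tau=1$ and antisymmetric for $\tau=-1$.

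Next let $\Lambda(k,l)=(1+k^2+l^2)^{-a/2}$ with $0<a\le2$, which is not summable. By Poisson summation, its spectral density $\lambda$ is the periodisation of a multiple of $|\xi|^{a/2-1}K_{1-a/2}(|\xi|)$, where $K_{1-a/2}$ is the modified Bessel function. Put $g(r)=r^{a-2}$ if $a<2$ and $g(r)=\log(e+1/r)$ if $a=2$. Take $\lambda_n(p,q)=\lambda(\omega_p,\omega_q)$ off the origin, $\lambda_n(0,0)=g(1/N)$, and $\rho_n=\tau\lambda_n$ with $|\tau|<1$. Then (L) holds and $\Lambda_n\to\Lambda$ pointwise.

\paragraph{The state space.} To a path $u\in\T$ we attach two vectors of $\R^T$,
\[
F=\big(f(u_{t-1})\big)_{1\le t\le T},\qquad v=\big(u_t-\gamma u_{t-1}-\bar\theta\big)_{1\le t\le T}.
\]
The map $u\mapsto(u_0,v)$ is a homeomorphism. In these coordinates we define the measure $\vol=(\mu_I\otimes\mathrm{Leb})^{\otimes V_n}$ on $\T^{V_n}$.

Under (S), let $\X=\T^\Z$, let $D$ be the identity, and put $\Delta(\omega)=1$ and $z=v$.

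Under (L), let $\X$ be the set of sequences $(u^j,d^j)_{j\in\Z}$ such that
\[
u^j\in\R\times[-\infty,\infty]^T,\qquad d^j\in\R^{T+1},\qquad u^{j+1}=u^j+d^j .
\]
With the product topology this is a Polish space, and it contains $\T^\Z$ as a dense topological subspace. At each time $t\ge1$ the potentials are all finite, all $+\infty$, or all $-\infty$. Let $(Dy)^j=y^{j+1}-y^j$, with symbol $\Delta(\omega)=e^{\ii\omega}-1$ and adjoint $(D^*y)^j=y^{j-1}-y^j$. Put $z^j_t=d^j_t-\gamma d^j_{t-1}$ for $1\le t\le T$.

In both cases $F^j$ and $z^j$ are continuous on $\X$, and $z=Dv$ on $\T^\Z$. A function on $\X$ is \emph{local} if it depends on finitely many sites. Let $\MS(\X)$ be the set of probability measures invariant under the shift $\mathcal S$, with the weak topology.

\begin{definition}
For $u\in\T^{V_n}$, extended periodically to $\Z$, let $\hat\mu_n(u)=N^{-1}\sum_{j\in V_n}\delta_{\mathcal S^ju}\in\MS(\X)$. Let $Q^n$ be the law of the solution of \eqref{eq:U}, averaged over the weights, and let $\Pi^n=Q^n\circ\hat\mu_n^{-1}$.
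\end{definition}

\paragraph{Entropy.} Let $(a,\xi)$ be a random element of $\R^m\times\R^{m'}$ with $\E|\xi|^2<\infty$. If it has a density $\pi$ with respect to $\mu_I^{\otimes m}\otimes\mathrm{Leb}$, put $h(a,\xi)=-\E\log\pi(a,\xi)$. Otherwise put $h(a,\xi)=-\infty$. This entropy is subadditive and satisfies the Gaussian bound
\[
h(a,\xi)\le\tfrac{m'}2\log\big(2\pi e\,\E|\xi|^2/m'\big).
\]
It is upper semicontinuous along weakly convergent sequences with $\E|\xi|^2$ bounded. Indeed, it equals $m'\log2+\E|\xi|_1$ minus the relative entropy with respect to $\mu_I^{\otimes m}\otimes2^{-m'}e^{-|\xi|_1}d\xi$.

For a law $\nu$ on $\T^{V_n}$, $h(\nu)$ denotes the entropy with respect to $\vol$. For $\mu\in\MS(\X)$ with $\E^\mu|z^0|^2<\infty$, we set
\[
h_\ell(\mu)=h\big((u_0^j,z^j)_{1\le j\le\ell}\big),\qquad h(\mu)=\lim_\ell h_\ell(\mu)/\ell=\inf_\ell h_\ell(\mu)/\ell .
\]

For vector-valued sequences on $V_n$ we use
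\[
\hat y(p)=\frac1N\sum_jy^je^{-\ii j\omega_p},\qquad
\langle y,y'\rangle=\frac1N\sum_j(y^j)^*y'^j=\sum_p\hat y(p)^*\hat y'(p),\qquad \|y\|^2=\langle y,y\rangle.
\]
Transposition is denoted by $\dagger$, and $\mathbf 1=(1,\dots,1)\in\R^T$. Constants $C$ may change from line to line and never depend on $n$.

\section{The good rate function}

The density of $Q^n$ is the exponential of a determinant term and an energy term. We first define their limits as functionals of a stationary measure. We then compute the density (proposition \ref{prop:density}) and compare it with these limits (lemmas \ref{lem:lsc} and \ref{lem:usc}). With reciprocity the Fourier transform no longer diagonalises the covariance of the inputs, so we define the energy by duality.

Let $\mu\in\MS(\X)$. A vector-valued $a\in L^2(\mu)$ defines a stationary sequence $a^j=a\circ\mathcal S^j$. The spectral measure $M_{ab}=M^\mu_{ab}$ is given by
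\[
\E^\mu[a^k(b^0)^\dagger]=\int_\TT e^{\ii k\omega}M_{ab}(d\omega).
\]
If $\mu=\hat\mu_n(u)$, then $M_{ab}=\sum_p\hat a(p)\hat b(p)^*\delta_{\omega_p}$. A bounded matrix function $\Phi$ with $\Phi(-\omega)=\overline{\Phi(\omega)}$ acts as a filter: there is a real $\Phi\star a\in L^2(\mu)$ with $M_{\Phi\star a,b}=\Phi M_{ab}$ for all $b$.

Define
\[
c^\mu=\bar J\,\E^\mu F^0,\qquad
S^\mu(\omega)=\sigma^2\Id+\theta^2\mathbf 1\mathbf 1^\dagger+\int_\TT\lambda(\omega,\varphi)M_{FF}(d\varphi),
\]
where $\omega\neq0$ under (L). We have $\sigma^2\Id\le S^\mu(\omega)\le Cg(\omega)\Id\le C\omega^{-2}\Id$. Hence the determinant term
\begin{equation}\label{eq:D}
\cD(\mu)=\frac1{4\pi}\int_{-\pi}^\pi\log\det\big(2\pi S^\mu(\omega)\big)\,d\omega
\end{equation}
is finite. For $b,b'\in L^2(\mu;\R^T)$ define the symmetric bilinear form
\[
\cK^\mu(b,b')=\int|\Delta(\omega)|^2\tr\big(S^\mu(\omega)M_{b'b}(d\omega)\big)
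+\iint\Delta(\omega)\Delta(\varphi)\rho(\omega,\varphi)\tr\big(M_{Fb}(d\omega)M_{Fb'}(d\varphi)\big).
\]
Under (L), the kernels $|\Delta(\omega)|^2\lambda(\omega,\varphi)$ and $\Delta(\omega)\Delta(\varphi)\rho(\omega,\varphi)$ are $O(r^2g(r))$ with $r=|\omega|+|\varphi|$, and so are their discrete versions. We extend them by $0$ at the origin, and do the same for $|\Delta|^2S^\mu$ and $|\Delta|^2g$. Under either hypothesis the two kernels are then continuous on $\TT^2$, and their discrete versions converge to them uniformly.

\begin{definition}
If $\E^\mu|z^0|^2<\infty$, the energy of $\mu$ is
\begin{equation}\label{eq:E}
\cE(\mu)=\sup_{b\in L^2(\mu;\R^T)}G^\mu(b),\qquad G^\mu(b)=2\,\E^\mu\big[b\cdot(z^0-Dc^\mu)\big]-\cK^\mu(b,b).
\end{equation}
Otherwise $\cE(\mu)=\infty$. Here $Dc^\mu=c^\mu$ under (S) and $Dc^\mu=0$ under (L).
\end{definition}

\begin{lemma}\label{lem:K}
\emph{(i)} We have $0\le\cK^\mu(b,b)\le C\int g|\Delta|^2\tr M_{bb}(d\omega)\le C'\E^\mu|b|^2$. In particular, the supremum in \eqref{eq:E} may be restricted to bounded continuous local $b$.

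\emph{(ii)} If $\mu'=\sum_{s=0}^T\alpha_s\mu_s$ is a convex combination and $b$ is bounded, then
\[
\cK^{\mu'}(b,b)\ge\alpha_0^2\,\cK^{\mu_0}(b,b)+\sigma^2\sum_{s\ge1}\alpha_s\E^{\mu_s}|D^*b|^2 .
\]

\emph{(iii)} Under (L), if $\cE(\mu)<\infty$, then $M_{zz}(\{0\})=0$ and $\E^\mu z^0=0$. Moreover, the measure $V^\mu=|\Delta|^{-2}\tr M_{zz}$ on $\TT\setminus\{0\}$ satisfies $\int g^{-1}dV^\mu<\infty$.
\end{lemma}

\begin{proof}
For stationary $\mu,\nu$ put
\begin{align*}
P(\mu,\nu)&=\iint|\Delta(\omega)|^2\lambda(\omega,\varphi)\tr\big(M^\mu_{bb}(d\omega)M^\nu_{FF}(d\varphi)\big),\\
R(\mu,\nu)&=\iint\Delta(\omega)\Delta(\varphi)\rho(\omega,\varphi)\tr\big(M^\mu_{Fb}(d\omega)M^\nu_{Fb}(d\varphi)\big).
\end{align*}
We claim that $2|R(\mu,\nu)|\le P(\mu,\nu)+P(\nu,\mu)$. Write the joint spectral measure of $(b,F)$ as a nonnegative matrix density times a scalar measure, and split the density into terms of rank one. The claim then reduces to
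\begin{equation}\label{eq:amgm}
2|\rho(\omega,\varphi)|\,|x^*Y|\,|y^*X|\le\lambda(\omega,\varphi)|x^*Y|^2+\lambda(\varphi,\omega)|y^*X|^2
\end{equation}
for vectors $x,X,y,Y$, which follows from \eqref{eq:psd}. Now
\[
\cK^\mu(b,b)=\sigma^2\E^\mu|D^*b|^2+\theta^2\E^\mu(\mathbf 1\cdot D^*b)^2+P(\mu,\mu)+R(\mu,\mu).
\]
This gives (i), because bounded continuous local functions are dense in $L^2(\mu)$. For (ii), expand $P$ and $R$, which are affine in each argument. By the claim, the contribution of each unordered pair $\{s,s'\}$ is nonnegative, and we keep only that of $s=s'=0$.

For (iii), take $b=(Cg|\Delta|^2+\eps)^{-1}\star z$, with $C$ as in (i). This gives
\[
\cE(\mu)\ge\int(Cg|\Delta|^2+\eps)^{-1}\tr M_{zz}(d\omega).
\]
Let $\eps\to0$, and recall that $|\E^\mu z^0|^2\le\tr M_{zz}(\{0\})$.
\end{proof}

We turn to the finite network. For a \emph{fixed} $u\in\T^{V_n}$, consider the Gaussian vector
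\[
\Big(\sum_kJ_{jk}F^k+(\theta^j-\bar\theta)\mathbf 1+(B^j_{t-1})_{1\le t\le T}\Big)_{j\in V_n}.
\]
Its mean at every site is $c(u)=\bar J\hat F(0)$. Let $\K(u)$ be its $NT\times NT$ covariance matrix. Substituting \eqref{eq:cov} gives, for real $a,a'$,
\begin{equation}\label{eq:Kn}
\langle a,\K a'\rangle=\sum_p\hat a(p)^*S_p\hat a'(p)+\sum_{p,q}\rho_n(p,q)\,\hat a(p)^*\hat F(q)\;\hat a'(q)^*\hat F(p),
\end{equation}
where
\[
S_p=\sigma^2\Id+\theta^2\mathbf 1\mathbf 1^\dagger+\sum_q\lambda_n(p,q)\hat F(q)\hat F(q)^* .
\]
There are constants $c_0>0$ and $C$ such that, for all $u$,
\begin{equation}\label{eq:bounds}
\K\ge\sigma^2\Id,\qquad c_0\sum_p\hat a(p)^*S_p\hat a(p)\le\langle a,\K a\rangle\le C\sum_pg_p|\hat a(p)|^2 .
\end{equation}
The first bound is due to the noise. The last follows from the discrete form of \eqref{eq:amgm} and $\|F\|^2\le T$. Under (S) the middle bound holds because $S_p$ is bounded. Under (L), \eqref{eq:L} gives $\langle a,\K a\rangle\ge(1-\kappa)\sum_p\hat a(p)^*S_p\hat a(p)-CT\|a\|^2$, and the last term is absorbed using $\K\ge\sigma^2\Id$.

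With $y=v-c(u)$, put
\[
\cD_n(u)=\frac1{2N}\log\det(2\pi\K(u)),\qquad \cE_n(u)=\langle y,\K(u)^{-1}y\rangle .
\]
By \eqref{eq:bounds} we have $\sum_p|\hat y(p)|^2/g_p\le C\cE_n$. Since $|\Delta(\omega_p)|^2g_p\le C$ and $g_p\le CN^2$, it follows that
\begin{equation}\label{eq:apriori}
\|z\|^2\le C(1+\cE_n(u)),\qquad\|v\|^2\le CN^2(1+\cE_n(u)).
\end{equation}

\begin{proposition}\label{prop:density}
The density of $Q^n$ with respect to $\vol$ is $\exp\big(-N(\cD_n+\frac12\cE_n)\big)$. Under $Q^n$, the variable $N\cE_n$ has the $\chi^2$ law with $NT$ degrees of freedom.
\end{proposition}

\begin{proof}
Given $J$ and $(\theta^j)$, the density is the product of the Gaussian transition densities of \eqref{eq:U}. Averaging it at fixed $u$ gives the density of $\mathcal N(c(u),\K(u))$ evaluated at $v$. This is the first assertion.

Order the coordinates by increasing time. Let $\K=\mathsf L\mathsf L^\dagger$ be the Cholesky factorisation, and put $\zeta=\mathsf L^{-1}(v-c(u))$. The rows of $\mathsf L$ and the entries of $c(u)$ with time index $t$ depend only on $u_0,v_1,\dots,v_{t-1}$. Given these variables, $\zeta_t$ is an affine function of $v_t$, whose Jacobian is the inverse determinant of the $t$-th diagonal block of $\mathsf L$. Changing variables successively in $v_T,\dots,v_1$ shows that $\zeta$ is a standard Gaussian vector. Finally, $N\cE_n=\sum_{j,t}(\zeta^j_t)^2$.
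\end{proof}

\begin{lemma}\label{lem:lsc}
Let $u_n\in\T^{V_n}$ satisfy $\hat\mu_n(u_n)\to\mu$, possibly along a subsequence.

\emph{(i)} $\cD_n(u_n)\to\cD(\mu)$.

\emph{(ii)} Let $b$ be bounded, continuous and local, and put $a_n=D^*\big(b(\mathcal S^ju_n)\big)_j$. Then $\langle a_n,\K(u_n)a_n\rangle\to\cK^\mu(b,b)$.

\emph{(iii)} $\liminf\cE_n(u_n)\ge\cE(\mu)$.
\end{lemma}

\begin{proof}
The spectral measures of $(b,F)$ under $\hat\mu_n(u_n)$ have bounded mass, and their Fourier coefficients converge. They therefore converge weakly, and (ii) follows from \eqref{eq:Kn}. For the same reason $c(u_n)\to c^\mu$, and $S_p-S^\mu(\omega_p)\to0$ uniformly on $|\omega_p|\ge\delta$, for each $\delta>0$. Under (S) this convergence is uniform in all $p$.

For (i), let $\K_h$ be the compression of $\K$ to the modes $|\omega_p|\ge\delta$. The ratio $\det\K/\det\K_h$ is the determinant of a Schur complement. That complement lies between $\sigma^2\Id$ and the compression of $\K$ to the remaining modes. By \eqref{eq:bounds}, for small $\delta$,
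\[
|\log\det\K-\log\det\K_h|\le C\sum_{|\omega_p|<\delta}(1+|\log g_p|)\le CN\delta\log(1/\delta)+o(N).
\]
Write $\K_h=\mathsf S_h+\mathsf R_h$ according to the two terms of \eqref{eq:Kn}. The squared Hilbert--Schmidt norm of $\mathsf R_h$ is
\[
\sum_{|\omega_p|,|\omega_q|\ge\delta}|\rho_n(p,q)|^2|\hat F(p)|^2|\hat F(q)|^2\le C_\delta ,
\]
so its trace norm is $O(\sqrt N)$. Both $\K_h$ and $\mathsf S_h$ are at least $\sigma^2\Id$. Differentiating $\log\det$ along the segment between them gives
\[
\log\det\K_h=\sum_{|\omega_p|\ge\delta}\log\det S_p+O(\sqrt N).
\]
We obtain (i) by letting $n\to\infty$ and then $\delta\to0$.

For (iii) we may assume that $\cE_n(u_n)$ is bounded. Then $\|z\|^2$ is bounded by \eqref{eq:apriori}. Hence $\E^\mu|z^0|^2<\infty$, and $|z^0|$ is uniformly integrable under the measures $\hat\mu_n(u_n)$. With (ii) this gives
\[
\cE_n(u_n)\ge2\langle a_n,y\rangle-\langle a_n,\K a_n\rangle\longrightarrow G^\mu(b).
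\]
Take the supremum over $b$.
\end{proof}

The reverse of (iii) requires control of the low frequencies. We call $u$ \emph{$c$-regular} if
\[
\langle a,\K(u)a\rangle\ge c\sum_pg_p|\hat a(p)|^2\qquad\text{for all }a.
\]
Under (L), put $\cL_\delta(u)=\sum_{|\omega_p|\le\delta}|\hat y(p)|^2/g_p$. Under (S), put $\cL_\delta=0$; in that case every $u$ is $\sigma^2$-regular.

\begin{lemma}\label{lem:usc}
Let $\cE(\mu)<\infty$ and $c,\eta>0$. For every sufficiently small $\delta>0$ there are a neighbourhood $O'$ of $\mu$ and $\eta'>0$ such that, for large $n$,
\[
\cE_n(u)\le\cE(\mu)+\eta+\frac2c\,\cL_\delta(u)
\]
whenever $u$ is $c$-regular, $\hat\mu_n(u)\in O'$ and $\|z\|^2\le\E^\mu|z^0|^2+\eta'$.
\end{lemma}

\begin{proof}
Let $\eta_0>0$, and choose a bounded continuous local $b$ with $G^\mu(b)\ge\cE(\mu)-\eta_0$. Fix $\delta>0$. It suffices to consider a sequence, or subsequence, of $c$-regular configurations with $\hat\mu_n(u_n)\to\mu$ and $\limsup\|z\|^2\le\E^\mu|z^0|^2$.

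Let $a=a_n$ be as in lemma \ref{lem:lsc}, and let $r=y-\K a$ be the residual. Then
\begin{equation}\label{eq:res}
\cE_n=2\langle a,y\rangle-\langle a,\K a\rangle+\langle r,\K^{-1}r\rangle\le G^\mu(b)+o(1)+\frac1c\sum_p\frac{|\hat r(p)|^2}{g_p}.
\end{equation}
By \eqref{eq:Kn},
\[
\hat r(p)=\hat y(p)-S_p\hat a(p)-A_p\hat F(p),\qquad A_p=\sum_q\rho_n(p,q)\hat F(q)\hat a(q)^* .
\]

\emph{High frequencies.} Under (S) let $\chi\equiv1$. Under (L) let $\chi:\TT\to[0,1]$ be even and continuous, equal to $1$ for $|\omega|\ge\delta$ and to $0$ near the origin. Let $\xi$ be the triple $(z-Dc(u_n),b,F)$, and under $\mu$ the triple $(z-Dc^\mu,b,F)$. On the support of $\chi$ we have $\hat r(p)=(\Phi(\omega_p)+o(1))\hat\xi(p)$ uniformly, where
\[
\Phi=\big(\Delta^{-1}\Id,\ -\bar\Delta S^\mu,\ -A\big),\qquad A(\omega)=\int\rho(\omega,\varphi)\Delta(\varphi)M^\mu_{Fb}(d\varphi).
\]
The assumption on $\|z\|^2$ makes $|z^0|^2$ uniformly integrable under the $\hat\mu_n(u_n)$. So the spectral measures of $\xi$ converge weakly, and
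\[
\sum_p\chi(\omega_p)\frac{|\hat r(p)|^2}{g_p}\longrightarrow I:=\int\frac\chi g\tr\big(\Phi M^\mu_{\xi\xi}(d\omega)\Phi^*\big).
\]
To bound $I$, take $b'=\big(\chi\Phi/(g\bar\Delta)\big)\star\xi$. The definition of $\cK^\mu$ and lemma \ref{lem:K}(i) give
\[
\E^\mu[b'\cdot(z^0-Dc^\mu)]-\cK^\mu(b',b)=I,\qquad\cK^\mu(b',b')\le CI .
\]
Thus $\eta_0\ge G^\mu(b+b'/C)-G^\mu(b)\ge I/C$. The constant $C$ does not depend on $b$ or $\delta$.

\emph{Low frequencies, under (L).} Since $|\hat a(p)|\le|\omega_p||\hat b(p)|$,
\[
\sum_{|\omega_p|\le\delta}|S_p\hat a(p)|^2/g_p\le C\delta^2g(\delta)\|b\|_\infty^2 .
\]
Also $|A_p|\le\sqrt T\|b\|_\infty\max_q|\omega_q\rho_n(p,q)|$. Let $\delta_1>0$. For $|\omega_q|\le\delta_1$ we use $|\rho_n(p,q)|^2\le Cg_pg_q$, and for $|\omega_q|>\delta_1$ we use $|\rho_n(p,q)|\le Cg(\delta_1)$. This yields
\[
\sum_{|\omega_p|\le\delta}|A_p\hat F(p)|^2/g_p\le C\|b\|^2_\infty\Big(\delta_1^2g(\delta_1)+\frac{g(\delta_1)^2}{g(\delta+1/N)}\Big).
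\]
Choose $\delta_1$ small and then $\delta$ small, depending only on $b$ and $\eta_0$. For large $n$ we get $\sum_{|\omega_p|\le\delta}|\hat r(p)|^2/g_p\le2\cL_\delta+\eta_0$.

Inserting both estimates in \eqref{eq:res} gives $\limsup(\cE_n-2\cL_\delta/c)\le\cE(\mu)+C\eta_0/c$. It remains to choose $\eta_0$ with $C\eta_0/c<\eta$.
\end{proof}

\section{The large deviation principle}

\begin{definition}\label{def:H}
For $\mu\in\MS(\X)$ let
\[
H(\mu)=\begin{cases}\cD(\mu)+\frac12\cE(\mu)-h(\mu)&\text{if }\E^\mu|z^0|^2<\infty,\\ +\infty&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:LDP}
Consider the network \eqref{eq:U} with weights satisfying \eqref{eq:cov}, \eqref{eq:psd}, and either (S) or (L). Then $(\Pi^n)$ satisfies a large deviation principle on $\MS(\X)$, at speed $N$, with the good rate function $H$. That is, $H\ge0$ has compact level sets, and for every Borel set $B$,
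\[
-\inf_{B^\circ}H\le\liminf_n\frac1N\log\Pi^n(B)\le\limsup_n\frac1N\log\Pi^n(B)\le-\inf_{\bar B}H .
\]
\end{theorem}

Under (S) the space is that of \cite{FM14}. Under (L), $\MS(\T^\Z)$ is a topological subspace of $\MS(\X)$, so the lower bound holds for its open sets and the upper bound for its compact sets. In both cases, contraction gives a full LDP for the process-level empirical measure of the firing rates $f(U^j_t)$.

We prove the lower bound on open sets, then exponential tightness, then the upper bound on compact sets. Section \ref{sec:form} compares $H$ with the rate function of \cite{FM14}.

\subsection{Lower bound on the open sets}

Let $O$ be open, and let $\mu\in O$ have $H(\mu)<\infty$. Then $\cE(\mu)$ and $h(\mu)$ are finite. Under (S), put $\mu'=\mu$ and $\bar h=h(\mu)$.

Under (L), we first add $T$ small populations, whose role is to make the configurations regular. For $1\le s\le T$, let $\mu_s$ be the law under which the $(u_0^j,v^j)$ are i.i.d.\ with law $\mu_I\otimes\mathcal N(a_s,\Id)$. The first coordinate of $m_s=\E^{\mu_s}F^0$ is $\int f\,d\mu_I>0$. The other coordinates can be given any values in $(0,1)$ by a choice of $a_s\in\R^T$. We fix the $a_s$ so that $m_1,\dots,m_T$ span $\R^T$. Each $h(\mu_s)$ is finite, and $V^{\mu_s}=T\,d\omega/2\pi$.

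For an integer $L>T$, put $\mu_0=\mu$, $\alpha_0=1-T/L$, $\alpha_s=1/L$ for $s\ge1$, and
\[
\mu'=\sum_{s=0}^T\alpha_s\mu_s,\qquad\bar h=\sum_{s=0}^T\alpha_sh(\mu_s).
\]
For $s\ge1$ we have $\E^{\mu_s}[b\cdot z^0]=\E^{\mu_s}[D^*b\cdot(v^0-a_s)]$. Lemma \ref{lem:K}(ii) therefore gives $G^{\mu'}(b)\le G^\mu(\alpha_0b)+T^2/(L\sigma^2)$, whence
\[
\cE(\mu')\le\cE(\mu)+T^2/(L\sigma^2).
\]
As $L\to\infty$ we have $\mu'\to\mu$ and $\bar h\to h(\mu)$, and $\cD(\mu')\to\cD(\mu)$ by dominated convergence.

Under either hypothesis it is thus enough to fix $\mu'\in O$ and to prove
\begin{equation}\label{eq:goal}
\liminf_n\frac1N\log\Pi^n(O)\ge\bar h-\cD(\mu')-\tfrac12\cE(\mu').
\end{equation}

\begin{lemma}\label{lem:trial}
There is $c>0$ with the following property. For every neighbourhood $O'$ of $\mu'$ and all $\eta',\delta>0$, there are laws $\nu_n$ on $\T^{V_n}$ such that, for large $n$:

\emph{(i)} with $\nu_n$-probability at least $1-\eta'$, the configuration is $c$-regular, $\hat\mu_n\in O'$, and $\|z\|^2\le\E^{\mu'}|z^0|^2+\eta'$;

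\emph{(ii)} $\E^{\nu_n}\|z\|^2\le\E^{\mu'}|z^0|^2+1$, $\ \E^{\nu_n}\|v\|^2\le N^2$, and $h(\nu_n)\ge N(\bar h-\eta')$;

\emph{(iii)} under (L), $\E^{\nu_n}\cL_\delta\le2\int_{0<|\omega|\le\delta}g^{-1}dV^{\mu'}+\eta'$.
\end{lemma}

\begin{proof}
Cut the ring into $k$ consecutive arcs of lengths $N/k+O(1)$. The integer $k$ is large, and is fixed before $n\to\infty$.

Under (S), fill the arcs with independent samples from $\mu$. The integral of a bounded local function against $\hat\mu_n$ has the correct mean up to $o(1)$, and its variance is $O(1/k)+o(1)$. The averages of $|z^j|^2$ over the arcs are independent, and they are uniformly integrable as $n$ varies. The weak law of large numbers in $k$ gives (i), with $c=\sigma^2$. The moment bounds in (ii) are immediate, and the entropy bound follows from $h_\ell(\mu)\ge\ell h(\mu)$.

Assume (L) from now on.

\emph{Step 1: construction.} Take $k$ to be a multiple of $L$. Give type $1$ to the first $k/L$ arcs, type $2$ to the next $k/L$, and so on up to type $T$. The remaining arcs have type $0$.

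Write $Z^j=z^0+\dots+z^{j-1}$. The monotonicity conditions on $g$ give
\begin{equation}\label{eq:gmin}
\min(1,N^2\omega^2)/g(1/N)\le1/g(\omega),
\end{equation}
and the left side tends to $0$ as $n\to\infty$. By lemma \ref{lem:K}(iii) and dominated convergence,
\[
\max_{j\le N}\E^{\mu_s}|Z^j|^2\le4\int\min(1,N^2\omega^2)\,dV^{\mu_s}=o(g(1/N)).
\]
We can therefore choose $R_n\to\infty$ such that these maxima are $o(R_n^2)$ for all $s$, and $R_n^2=o(g(1/N))$.

Fix $\eps\in(0,1/2)$. Consider an arc of type $s$, with sites numbered $1,\dots,\ell$. Draw a sample $(u,d)$ from $\mu_s$ and an independent standard Gaussian vector $\zeta\in\R^T$, independently for each arc. Let $x_t$ be the point of $[-R_n,R_n]$ closest to $u^0_t-\gamma^tu^0_0\in[-\infty,\infty]$, so that $x_0=0$. Put
\[
w_t=x_t-\gamma x_{t-1}-\bar\theta+\frac{\zeta_t}N,\qquad
\psi_j=\min\Big(1,\frac{j}{\eps(\ell+1)},\frac{\ell+1-j}{\eps(\ell+1)}\Big).
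\]
We extend the taper $\psi$ by $0$ outside the arc. On the arc we define a finite configuration $\bar u$ by
\[
\bar u^j_0=u^j_0,\qquad\bar v^j=\psi_j\,(w+Z^j).
\]
Let $\nu_n$ be the law of the resulting configuration on the ring.

\emph{Step 2: local statistics and moments.} Where $\psi=1$, the increments of $\bar u$ are the $d^j$, and
\[
\bar u^j_t=\gamma^tu_0^j+x_t+\sum_{t'=1}^t\gamma^{t-t'}Z^j_{t'}+O(|\zeta|/N).
\]
If $u_t^0$ is finite, this equals $u^j_t+O(|\zeta|/N)$ outside an event of vanishing probability. If $u^0_t=\pm\infty$, it equals $\pm R_n+o(R_n)$ in probability. Both statements are uniform in $j$. Hence the integral of a bounded uniformly continuous local function against $\hat\mu_n(\bar u)$ has mean within $O(\eps)+o(1)$ of its $\mu'$-integral. Its variance is $O(1/k)+o(1)$.

The taper has increments $O(1/N)$. So $\bar z^j-\psi_jz^j$ has mean square $O(R_n^2/N^2)=o(1)$, also at the junctions between arcs. The weak law of large numbers applies to the arc averages of $|z^j|^2$, as under (S). For $\eps$ small and $k$ large, this proves the statements on $\hat\mu_n$ and $\|z\|^2$ in (i) and (ii). Moreover $\E\|\bar v\|^2=O(R_n^2)=o(N^2)$.

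\emph{Step 3: regularity.} There is $\beta>0$ such that $\max_s|\xi^*m_s|\ge4\beta$ for every unit vector $\xi\in\mathbb C^T$. After rescaling, the arcs of type $s\ge1$ fill the interval $I_s=[(s-1)/L,s/L]$. Choose trigonometric polynomials $P_s$, of degree at most $m$, at $L^2(0,1)$-distance less than $\beta/\sqrt T$ from $L\,1_{I_s}$. These choices do not depend on $\eps$ or $k$.

Let $F$ denote the firing rates of $\bar u$. By step 2 and the law of large numbers under $\mu_s$, the average of $F$ over the arcs of type $s$ is $m_s+O(\eps)+o(1)$ in probability. For small $\eps$, it is therefore within $\beta$ of $m_s$ for all $s\ge1$, with probability tending to one. On this event and for large $n$, every unit $\xi$ satisfies
\[
\max_s|\langle P_s(\cdot/N),\xi^*F\rangle|\ge\beta .
\]
By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_{|q|\le m}\hat F(q)\hat F(q)^*\ge c_1\Id$. By \eqref{eq:L} and the monotonicity of $r^2g(r)$,
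\[
S_p\ge\Big(\sigma^2+c_1\min_{|q|\le m}\lambda_n(p,q)\Big)\Id\ge c_2\,g\Big(|\omega_p|+\frac{2\pi m+1}N\Big)\Id\ge c_3g_p\Id .
\]
By \eqref{eq:bounds}, $\bar u$ is $c$-regular with $c=c_0c_3$. This constant does not depend on $\eps$, $k$, $O'$, $\eta'$ or $\delta$. The proof of (i) is complete.

\emph{Step 4: entropy.} On one arc, the linear map $(w+z^0,z^1,\dots,z^{\ell-1})\mapsto(\bar v^1,\dots,\bar v^\ell)$ has determinant $\prod_j\psi_j^T$. For large $n$ we have $\sum_j\log\psi_j\ge-3\eps\ell$. Given the $u_0^j$ and $z^1,\dots,z^{\ell-1}$, the entropy of $w+z^0$ is at least that of $\zeta/N$, hence at least $-T\log N$. By subadditivity,
\[
h(u_0^1,\dots,u_0^\ell,z^1,\dots,z^{\ell-1})\ge h_\ell(\mu_s)-C\ge\ell h(\mu_s)-C .
\]
Summing over the independent arcs gives $h(\nu_n)\ge N(\bar h-3T\eps)-o(N)$. This completes (ii).

\emph{Step 5: low frequencies.} For $x,r>0$ we have $1/g(x)\le(1+x^2/r^2)/g(r)$. Hence, for every sequence $e$ on $V_n$ and every $r\ge1/N$,
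\begin{equation}\label{eq:interp}
\sum_p\frac{|\hat e(p)|^2}{g_p}\le\frac C{g(r)}\big(\|e\|^2+r^{-2}\|De\|^2\big).
\end{equation}
Decompose
\[
\bar v-c(\bar u)=\sum_{\rm arcs}\psi Z+\Big(\sum_{\rm arcs}\psi w-c(\bar u)\Big).
\]
For the term in parentheses, \eqref{eq:interp} with $r=1/N$ bounds the expected left side by $O(R_n^2/g(1/N))=o(1)$. The terms $\psi Z$ are independent, and they are centred by lemma \ref{lem:K}(iii). The spectral representation of $z$ now gives
\begin{equation}\label{eq:low}
\E^{\nu_n}\cL_\delta\le2\sum_{\rm arcs}\int\sum_{|\omega_p|\le\delta}\frac{|\hat e_\omega(p)|^2}{g_p}\,V^{\mu_s}(d\omega)+o(1),\qquad e^j_\omega=\psi_j(e^{\ii j\omega}-1),
\end{equation}
where $s$ is the type of the arc.

With constants depending on $k$ and $\eps$, we have $\|e_\omega\|\le\min(2,N|\omega|)$ and $\|De_\omega\|\le C|\omega|$. Apply \eqref{eq:interp} with $r=\max(|\omega|,1/N)$, and then \eqref{eq:gmin}. This bounds the integrand of \eqref{eq:low} by $C/g(\omega)$, which is $V^{\mu_s}$-integrable.

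For fixed $\omega\ne0$, the autocorrelation of $e_\omega$ at lag $l$ tends to $k^{-1}\vartheta\,(e^{\ii l\omega}+1)$, where $\vartheta=\lim\ell^{-1}\sum_j\psi_j^2\le1$. Hence $\sum_p|\hat e_\omega(p)|^2\delta_{\omega_p}$ converges weakly to $k^{-1}\vartheta(\delta_\omega+\delta_0)$. The mass at $0$ does not contribute, because $g(0+)=\infty$. So the upper limit of the integrand is at most $1_{|\omega|\le\delta}/(kg(\omega))$. There are $\alpha_sk$ arcs of type $s$, and the reverse Fatou lemma gives (iii).
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
Let $c$ be given by lemma \ref{lem:trial}, and let $\eta\in(0,1/4)$. Choose $\delta$ small enough for lemma \ref{lem:usc} at $\mu'$. Under (L), require also that $2\int_{0<|\omega|\le\delta}g^{-1}dV^{\mu'}\le c\eta^2/4$. Take $O'$ and $\eta'$ from lemma \ref{lem:usc}, and shrink them so that $O'\subset O$ and $\eta'\le\min(\eta,c\eta^2/4)$. By lemma \ref{lem:lsc}(i) we may also assume that $\cD_n\le\cD(\mu')+\eta$ when $\hat\mu_n\in O'$ and $n$ is large.

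Let $\mathcal A_n$ be the event of lemma \ref{lem:trial}(i), intersected with $\{\cL_\delta\le c\eta/2\}$. By Markov's inequality, $\alpha:=\nu_n(\mathcal A_n^c)\le2\eta$. On $\mathcal A_n$ we have $\cE_n\le\cE(\mu')+2\eta$. Proposition \ref{prop:density} gives
\[
\Pi^n(O)\ge\vol(\mathcal A_n)\exp\Big(-N\big(\cD(\mu')+\tfrac12\cE(\mu')+2\eta\big)\Big).
\]
To estimate the volume, condition $\nu_n$ on $\mathcal A_n$ and on its complement. The first conditional law has entropy at most $\log\vol(\mathcal A_n)$. To the second we apply the Gaussian bound, with the moments of lemma \ref{lem:trial}(ii). Under (L) we do this in the coordinates $(v^{-n},z^{-n},\dots,z^{n-1})$, which preserve $\vol$. We obtain
\[
N(\bar h-\eta)\le h(\nu_n)\le\log2+(1-\alpha)\log\vol(\mathcal A_n)+\frac{NT}2\,\alpha\log\frac C\alpha+O(\log N),
\]
with $C$ independent of $\eta$. Let $n\to\infty$ and then $\eta\to0$.
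\end{proof}

\subsection{Exponential tightness}

By proposition \ref{prop:density} and Markov's inequality,
\begin{equation}\label{eq:chi}
Q^n(\cE_n>R)\le2^{NT/2}e^{-RN/4}.
\end{equation}
Choose a continuous $\Upsilon\ge0$ on $\R$ that tends to infinity at infinity and satisfies $\int e^\Upsilon d\mu_I<\infty$. Then $N^{-1}\sum_j\Upsilon(u_0^j)>R$ has probability at most $C^Ne^{-RN}$. By \eqref{eq:apriori}, outside these two events $\hat\mu_n$ belongs to
\[
\big\{\mu\in\MS(\X):\ \E^\mu\big[|z^0|^2+\Upsilon(u_0^0)\big]\le C(1+R)\big\}.
\]
This set is tight. Under (S), $(u_0^j,z^j)$ determines $u^j$ continuously. Under (L), $(u_0^j,u_0^{j+1},z^j)$ determines $d^j$ continuously, and $u^j_1,\dots,u^j_T$ range over a compact space. Since $R$ is arbitrary, $(\Pi^n)$ is exponentially tight.

\subsection{Upper bound on the compact sets}

Fix $\mu\in\MS(\X)$, and let $B_\eps$ be the ball of radius $\eps$ around it, for a metric of the weak topology. We show that
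\begin{equation}\label{eq:local}
\lim_{\eps\to0}\limsup_n\frac1N\log\Pi^n(B_\eps)\le-H(\mu).
\end{equation}
By \eqref{eq:chi}, it suffices to prove the same bound for the events $\mathcal A_{n,\eps}=\{\hat\mu_n\in B_\eps,\ \cE_n\le R\}$, for each fixed $R$.

If $\cE(\mu)=\infty$, lemma \ref{lem:lsc}(iii) shows that these events are empty for small $\eps$ and large $n$. Otherwise let $\eta>0$. By lemma \ref{lem:lsc}, for small $\eps$ and large $n$,
\[
Q^n(\mathcal A_{n,\eps})\le\vol(\mathcal A_{n,\eps})\exp\Big(-N\big(\cD(\mu)+\tfrac12\cE(\mu)-\eta\big)\Big).
\]
The volumes are finite by \eqref{eq:apriori}. Take any sequence of pairs with $\eps\to0$ and $n\to\infty$ along which they are positive. Let $\nu$ be the normalised restriction of $\vol$ to $\mathcal A_{n,\eps}$.

This law is invariant under rotations of the ring. Its marginals on a fixed window are therefore those of $\bar\nu=\E^\nu\hat\mu_n$. We have $\bar\nu\to\mu$, and $\E^{\bar\nu}|z^0|^2$ is bounded by \eqref{eq:apriori}. Cut the ring into blocks of length $\ell$, using under (L) the coordinates $(v^{-n},z^{-n},\dots,z^{n-1})$. Subadditivity, with the Gaussian bound and \eqref{eq:apriori} for the leftover coordinates, gives
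\[
\log\vol(\mathcal A_{n,\eps})=h(\nu)\le\Big\lfloor\frac{N-1}\ell\Big\rfloor h_\ell(\bar\nu)+O(\ell+\log N).
\]
By upper semicontinuity, $\limsup N^{-1}\log\vol(\mathcal A_{n,\eps})\le h_\ell(\mu)/\ell$. Letting $\ell\to\infty$ and $\eta\to0$ proves \eqref{eq:local}.

\begin{proof}[End of the proof of theorem \ref{thm:LDP}]
By the lower bound and \eqref{eq:local}, the lower and upper exponential rates of shrinking balls around any $\mu$ both equal $-H(\mu)$. Hence $H$ is nonnegative and lower semicontinuous, and the upper bound holds on compact sets \cite[Theorem 4.1.11]{DZ}. Exponential tightness extends it to closed sets and makes the level sets of $H$ compact \cite[Lemma 1.2.18]{DZ}.
\end{proof}

\subsection{The form of the rate function}\label{sec:form}

The rate function of \cite{FM14} is $I^{(3)}-\Gamma_1-\Gamma_2$. Here $I^{(3)}$ is the specific relative entropy of $(u_0^j,v^j)_j$ with respect to $(\mu_I\otimes\mathcal N(0,\sigma^2\Id))^{\otimes\Z}$. In our notation, with $\tilde A^\mu=\Id-\sigma^2(S^\mu)^{-1}$ and $y=v-c^\mu$,
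\[
\Gamma_1=\frac T2\log(2\pi\sigma^2)-\cD(\mu),\qquad
\Gamma_2=\frac1{2\sigma^2}\Big(\int\tr\big(\tilde A^\mu M_{yy}(d\omega)\big)+2c^\mu\cdot\E^\mu v^0-|c^\mu|^2\Big).
\]

\begin{proposition}
Let $\rho=0$, and let $\mu\in\MS(\T^\Z)$ satisfy $\E^\mu|v^0|^2<\infty$. Under (S), $H(\mu)=I^{(3)}-\Gamma_1-\Gamma_2$. Under (L), the same formula holds with $\tilde A^\mu(0)=\Id$.
\end{proposition}

\begin{proof}
We have $\cE(\mu)=\int\tr\big((S^\mu)^{-1}M_{yy}(d\omega)\big)$, where the origin is omitted under (L). One inequality follows by completing the square in \eqref{eq:E}. The other follows by taking $b=(|\Delta|^2S^\mu+\eps\Id)^{-1}\star Dy$ and letting $\eps\to0$. Thus $\Gamma_2=\E^\mu|v^0|^2/(2\sigma^2)-\cE(\mu)/2$.

Let $h^v$ be defined like $h$, with $v$ in place of $z$. Then
\[
I^{(3)}=\frac T2\log(2\pi\sigma^2)+\frac{\E^\mu|v^0|^2}{2\sigma^2}-h^v(\mu).
\]
It remains to show that $h^v(\mu)=h(\mu)$ under (L). Let $\zeta$ be an independent standard Gaussian vector, and let $\mu^\circ$ be the law of $(u_0^j,v^j+\zeta)_j$. On a block of length $\ell$, use the coordinates $(v^1+\zeta,z^1,\dots,z^{\ell-1})$. The conditional entropy of $v^1+\zeta$ given the other variables is bounded above and below, uniformly in $\ell$. Hence $h^v(\mu^\circ)=h(\mu)$.

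On the other hand, $\mu^\circ$ is a mixture of translates of $\mu$, all with the same value of $h^v$. The specific relative entropy of a mixture of stationary measures is the corresponding average \cite[Theorem 15.20]{Geo}. Therefore $h^v(\mu^\circ)=h^v(\mu)$.
\end{proof}

Thus a pole removes the cost of the spatially constant part of the input. Reciprocity changes the rate function already for $T=1$, $\lambda\equiv1$ and $\rho\equiv\tau$. In that case, with $S=\sigma^2+\theta^2+\E^\mu(F^0)^2$, the supremum in \eqref{eq:E} is
\[
\cE(\mu)=\frac1S\Big(\E^\mu(y^0)^2-\frac{\tau\,(\E^\mu[y^0F^0])^2}{S+\tau\,\E^\mu(F^0)^2}\Big).
\]

Finally, some enlargement of the space cannot be avoided under (L).

\begin{proposition}
Under (L), $(\Pi^n)$ satisfies no LDP at speed $N$ with a good rate function on $\MS(\T^\Z)$.
\end{proposition}

\begin{proof}
On a Polish space such an LDP implies exponential tightness \cite[Exercise 4.1.10]{DZ}. Let $B\subset\MS(\T^\Z)$ be compact. There is $R$ such that $\mu(|v^0_1|\le R)>1/2$ for all $\mu\in B$.

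With probability tending to one, $N^{-1}\sum_jf(u_0^j)\ge\frac12\int f\,d\mu_I$. On this event, \eqref{eq:L} shows that the first diagonal entry of $S_p$ is at least a positive constant times $g_p$. Given $u_0$, the vector $v_1$ is Gaussian, and its covariance is the first diagonal block of $\K$. By \eqref{eq:bounds}, $v_1$ has the law of $(x^j+\zeta)_j$, where $\zeta$ is independent of $x$ and is centred Gaussian with variance $c\,g(1/N)/N$, for some $c>0$.

Given $x$, consider the values of $\zeta$ for which more than half of the $x^j+\zeta$ lie in $[-R,R]$. Any two of them have such a site in common, so they differ by at most $2R$. Hence
\[
\Pi^n(B^c)\ge(1-o(1))\,\mathbb P(|\zeta|>R)=e^{-o(N)},
\]
and $(\Pi^n)$ is not exponentially tight on $\MS(\T^\Z)$.
\end{proof}

We have not studied the minimisers of $H$. Fully symmetric weights with a pole are not covered either, because the condition $\kappa<1$ is used in \eqref{eq:bounds}.

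\end{document}
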